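\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\DeclareMathOperator{\dist}{d}
\DeclareMathOperator{\ecc}{ecc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\nxt}{next}
\newcommand\tup[2]{\langle\textsc{#1},#2\rangle}

\title{Distributed Computation of Diameter and Radius in\\
$2D+O(\sqrt n)$ Rounds with $O(n\log n)$ Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm by which every node of a synchronous,
undirected, unweighted network with variable start times learns the diameter
$D$, the radius $R$ and all eccentricities. For $n$ nodes and a bandwidth of
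$O(n\log n)$ bits, Almeida, Baquero and Cunha obtain the diameter in $3D+1$
rounds and the radius in $2D+2R$ rounds. With the same order of bandwidth and
of total communication, but more local storage and computation, we obtain the
diameter in $\min\{3D+1,\,2D+6\sqrt n\}$ rounds and the radius in
$\min\{D+2R+2,\,2D+12\sqrt n\}$ rounds.
Two worst-case lower bounds, at this bandwidth, show that the diameter bound
is nearly optimal. For $9\le D\le n/6$, even randomized algorithms need
$2D-4+\Omega(\min\{D,\sqrt{n/\log n}\})$ rounds. For
$5\le D\le n^{1/3-\varepsilon}$, with $\varepsilon>0$ fixed, deterministic
algorithms need $3D-O(1+D/\log n)$ rounds.
\end{abstract}

\section{Introduction}

This paper studies how soon the nodes of a network can know its diameter $D$,
its radius $R$ and the eccentricities. These values serve to set timeouts and
to choose coordinators, so the rounds spent on them delay whatever runs next.

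The setting is that of Almeida, Baquero and Cunha~\cite{ABC}. The network is
synchronous, with $n$ nodes and $m$ links, and a link carries $O(n\log n)$
bits per round. Nodes may be started at different times and do not know $n$.
The problem takes $\Theta(D)$ rounds here, and the question is the exact
number, starting with the constant in front of $D$.

The textbook method~\cite{Lynch} builds a \emph{breadth first search} (BFS)
tree at each node and then aggregates the eccentricities, in $4D+2$ rounds.
The algorithm of~\cite{ABC} overlaps these stages. Using $O(nm\log n)$ bits in
total, it gives node $i$ the diameter in $2D+\ecc(i)+1\le 3D+1$ rounds and the
radius in $D+\ecc(i)+2R\le 2D+2R$ rounds. We know of no better bounds for
general networks in this model. Three traversals of the network remain: one to
wake the nodes, one to measure distances and one to announce the results.

We replace the second traversal by $O(\sqrt n)$ rounds of local exploration.
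Each node finds which of its own links begin long shortest paths. There are
few of them, so it can announce them right behind its BFS wave. The announced
links form a subgraph that determines all large eccentricities, and small
eccentricities are discovered early enough to be announced directly.

Let $T_i\le D+\ecc(i)$ be the first round by which node $i$ can have heard
from all nodes. Our algorithm is deterministic, uses $O(n\log n)$ bandwidth
and $O(nm\log n)$ bits in total, and gives node $i$:
\begin{itemize}
\item the diameter by round $T_i+\min\{D+1,\,6\sqrt n\}$;
\item the radius by round $\min\{D+2R+2,\;T_i+12\sqrt n\}$; and
\item the eccentricities of \emph{all} nodes by round $T_i+12\sqrt n$.
\end{itemize}
No deterministic algorithm can answer before round $T_i$, whatever its
bandwidth. These bounds are therefore within $O(\sqrt n)$ rounds of optimal
for every network, start schedule and node. Their price is that a node stores
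a subgraph with $O(\min\{m,n^{3/2}\})$ links and computes distances in it.

The worst-case radius bound improves on $2D+2R$ for every $D>2$. The diameter
bound improves on $3D+1$ once $D\ge6\sqrt n$, and we prove that some
restriction of this kind is unavoidable. With bandwidth $O(n\log n)$, in the
worst case over networks whose diameter is within one of $D$, computing the
diameter takes:
\begin{itemize}
\item at least $2D-4+\Omega(\min\{D,\sqrt{n/\log n}\})$ rounds if
$9\le D\le n/6$, even with randomization; and
\item at least $3D-O(1+D/\log n)$ rounds for deterministic algorithms if
$5\le D\le n^{1/3-\varepsilon}$, for any fixed $\varepsilon>0$.
\end{itemize}
Thus our excess over $2D$ is optimal up to a factor $O(\sqrt{\log n})$. For
deterministic algorithms and growing $D$, the best leading constant is $3$
when $D\le n^{1/3-\varepsilon}$ and $2$ when $D/\sqrt n\to\infty$.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:alg} describes the
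algorithm and proves its convergence criteria and bounds.
Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:related}
discusses earlier work and the ideas taken from it, and
Section~\ref{sec:concl} concludes.

\section{Network Model and Notation}
\label{sec:model}

The network is a simple, connected, undirected, unweighted graph $G=(V,E)$
with $n\ge2$. We identify nodes with their ids, which are distinct positive
integers of $O(\log n)$ bits. A node can tell its links apart, but has no
global knowledge. In each round every active node may send a message on each
of its links, and then nodes update their states from what they received.
Nothing fails. The \emph{bandwidth} is the maximum number of bits in a
message. ``After round $t$'' means at the end of that round.

We write $\dist$ for distance in $G$, $\ecc(i)=\max_j\dist(i,j)$,
$D=\max_i\ecc(i)$ and $R=\min_i\ecc(i)$. A subscript $H$ refers to a subgraph
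$H$.

A node is quiescent until it is contacted by the environment or by a neighbor,
and it can send from the following round on. Let $\eta(u)$ be the round,
possibly $\infty$, in which the environment contacts $u$, where
$\min_u\eta(u)=0$. Put
\[
w(v)=\min_u\,(\eta(u)+\dist(u,v)),\qquad W=\max_v w(v),\qquad
T_i=\max_u\,(w(u)+\dist(u,i)).
\]
Node $v$ cannot wake before round $w(v)$. It wakes in exactly that round if
all nodes contact their neighbors on waking, as they do in our algorithm.
From $|w(u)-w(v)|\le\dist(u,v)$ we get
\begin{equation}\label{eq:T}
W\le D,\qquad T_i\le W+\ecc(i),\qquad T_i\le w(i)+2\ecc(i).
\end{equation}
Nodes have no common clock. The algorithm uses only differences between round
numbers, which a node can measure locally.

\section{Algorithm}
\label{sec:alg}

We extend the algorithm of~\cite{ABC}, which we call the \emph{base
algorithm}. It uses $O(n\log n)$ bandwidth and $O(nm\log n)$ bits in total,
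and has the following properties~\cite[Section~3]{ABC}.
\begin{itemize}
\item[(A1)] On waking, a node $y$ sends all neighbors a \textsc{bfs} tuple
with its id and a hop counter. Every other node $x$ first receives it in round
$w(y)+\dist(y,x)$ and learns $\dist(y,x)$. It relays the tuple once, in the
next round, to all neighbors.
\item[(A2)] Node $i$ counts in $c_i$ the consecutive rounds with no new
\textsc{bfs} origin. This counter first reaches $2$ after round $T_i+2$, and
equals $t-T_i$ after any later round $t$. From then on $i$ knows $V$ and
$\ecc(i)$.
\item[(A3)] Node $i$ keeps an estimate $d_i\le D$. If $c_i\ge2$ and $c_i>d_i$,
then $d_i=D$. By (A2), this test succeeds by round $T_i+D+1$.
\end{itemize}

The extension has an integer parameter $\beta\ge1$ that trades bandwidth for
time. The results in the introduction use $\beta=1$.

We first fix one shortest path between each pair of nodes. Give node $v$ the
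weight $2^{-v}$. Distinct shortest paths from $x$ to $y$ have distinct node
sets, and hence distinct total weights.

\begin{definition}
For $x\ne y$, let $P(x,y)$ be the heaviest shortest path from $x$ to $y$, and
let $\nxt(x,y)$ be its second node. For $q\ge1$ put
\[
F_q(x)=\{\nxt(x,y):\dist(x,y)=q\},\qquad
\rho_x=\min\{q\ge1:|F_q(x)|\le\beta q\}.
\]
Let $H$ be the spanning subgraph whose links are the pairs $\{x,z\}$ with
$z\in F_{\rho_x}(x)$. Put $\rho=\max_x\rho_x$ and $L=2(\rho-1)$.
\end{definition}

The rules in Figure~\ref{fig:alg} deliver $H$ and the eccentricities to all
nodes. Section~\ref{sec:criteria} shows that a node can draw its conclusions
without waiting for the large eccentricities to arrive.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
Node $x$ runs the base algorithm together with these rules.
\begin{enumerate}
\item \textbf{Ties.} A \textsc{bfs} tuple has one more field, set to $\infty$
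by its origin. In the round in which $x$ first hears of $y\neq x$, it stores
as $\mu(x,y)$ the least field received for $y$. It relays the tuple with field
$\min\{\mu(x,y),x\}$.
\item \textbf{Trees.} In the next round $x$ sends $\tup{join}{y}$ on one of
the links on which it first heard of $y$. The neighbors from which $x$ has
received $\tup{join}{y}$ are its \emph{$y$-children}.
\item \textbf{Links.} For $q=1,2,\dots,\rho_x$, node $x$ computes $F_q(x)$
after round $w(x)+2q$. It then splits $F_{\rho_x}(x)$ into $\rho_x$ possibly
empty parts of size at most $\beta$. After each of the rounds
$w(x)+2\rho_x,\dots,w(x)+3\rho_x-1$ it issues a packet
$\tup{links}{x,\rho_x,Y}$, where $Y$ is the next part.
\item \textbf{Eccentricity.} After round $T_x+2$ it issues the packet
$\tup{ecc}{x,\ecc(x)}$.
\item \textbf{Forwarding.} A packet of origin $y$ that $x$ has just issued or
received is sent to the $y$-children of $x$ in the next round.
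\end{enumerate}
\end{minipage}}
\caption{Additions to the base algorithm.}
\label{fig:alg}
\end{figure}

The communication cost is easy to bound. Packets never wait, so in one round a
link carries at most one tuple of each kind per origin in each direction. The
bandwidth is thus $O(\beta n\log n)$. Since $F_q(x)$ consists of neighbors of
$x$, both $|F_{\rho_x}(x)|$ and $\rho_x$ are at most $\deg(x)$. All packets
together therefore have $O(m\log n)$ bits, and each crosses at most the $n-1$
links of a tree. There are $n(n-1)$ \textsc{join} tuples, and the new field
enlarges a \textsc{bfs} tuple by $O(\log n)$ bits. The total remains
$O(nm\log n)$ bits, for every $\beta$.

\subsection{Example Runs}

Three examples, with $\beta=1$, show what the criteria proved below achieve.

In the path with eleven nodes used in~\cite{ABC}, started at one end, we have
$\rho=2$ and $W=10$, and $T_i=20$ at the initiator $i$. That node learns the
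radius after round $22$ and the diameter after round $26$. With the base
algorithm it waits until rounds $30$ and $31$.

For a dense example, attach a path with $q\ge5$ links to a node $c$ of a
$q$-clique, and start the far end of the path. Every clique node $x\ne c$ has
$F_2(x)=\{c\}$, so it announces just one link. Again $\rho=2$, and $H$ is a
spanning tree of a graph with $\Theta(n^2)$ links. The initiator learns the
diameter after round $2D+6$ instead of $3D+1$.

In a complete graph with $n\ge3$, every $F_2(x)$ is empty and $H$ has no
links. So $H$ cannot always be trusted. Here the test in (A3) gives the
diameter before $H$ would be consulted.

\subsection{Local Convergence Criteria}
\label{sec:criteria}

We begin with the structure of $H$, then check that the rules deliver it, and
then derive the tests.

By uniqueness, $P(y,x)$ is the reverse of $P(x,y)$. Also, the subpath of
$P(x,y)$ from $u$ to $v$ is $P(u,v)$, since otherwise substituting $P(u,v)$
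would give a heavier shortest path from $x$ to $y$.

\begin{lemma}\label{lem:F}
For all $x$ and $q$ we have $F_{q+1}(x)\subseteq F_q(x)$ and
$|F_q(x)|\le n/q$. Hence $\rho-1<\sqrt{n/\beta}$.
\end{lemma}
\begin{proof}
Every node $v\ne x$ of $P(x,y)$ has $\nxt(x,v)=\nxt(x,y)$. Taking $v$ to be
the predecessor of $y$ gives the inclusion. It also follows that for each
$z\in F_q(x)$ at least $q$ nodes $v$ have $\nxt(x,v)=z$. These sets of nodes
are disjoint for different $z$, so $q|F_q(x)|\le n$. Therefore
$q=\lceil\sqrt{n/\beta}\,\rceil$ satisfies $|F_q(x)|\le\beta q$.
\end{proof}

\begin{lemma}\label{lem:far}
If $\dist(u,v)\ge L$, then $\dist_H(u,v)=\dist(u,v)$.
\end{lemma}
\begin{proof}
Assume $u\neq v$, and write $P(u,v)=p_0p_1\dots p_\ell$. For $0\le j<\ell$ the
numbers $\ell-j$ and $j+1$ add up to $\ell+1\ge2\rho-1$, so one of them is at
least $\rho$. If $\ell-j\ge\rho$, then
$p_{j+1}=\nxt(p_j,p_{j+\rho})\in F_\rho(p_j)$. If $j+1\ge\rho$, then
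$p_j=\nxt(p_{j+1},p_{j+1-\rho})\in F_\rho(p_{j+1})$. By Lemma~\ref{lem:F},
$F_\rho(x)\subseteq F_{\rho_x}(x)$ for all $x$. So every link of $P(u,v)$
belongs to $H$.
\end{proof}

Short distances may grow in $H$. The next lemma shows that this does not
affect the large eccentricities.

\begin{lemma}\label{lem:ecc}
If $D\ge3L$, then $\diam(H)=D$. If $\ecc(u)\ge3L$, then $\ecc_H(u)=\ecc(u)$.
\end{lemma}
\begin{proof}
In both cases $D\ge3L$. We have $\dist_H\ge\dist$, so by Lemma~\ref{lem:far}
it is enough to show that $\dist(u,v)<L$ implies $\dist_H(u,v)<3L$.

Put $\varphi(y)=\min\{\dist(u,y),\dist(v,y)\}$. If $\varphi<L$ everywhere,
then $D\le2(L-1)+\dist(u,v)<3L$, which is false. Since $\varphi(u)=0$ and
$\varphi$ changes by at most one along a link, some $y$ has $\varphi(y)=L$.
One of $\dist(u,y)$ and $\dist(v,y)$ equals $L$, and the other lies in
$[L,2L)$. Both are preserved by Lemma~\ref{lem:far}, so $\dist_H(u,v)<3L$.
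\end{proof}

\begin{lemma}\label{lem:local}
Node $x$ can compute $F_q(x)$ after round $w(x)+2q$.
\end{lemma}
\begin{proof}
We claim that $\mu(x,y)$ is the least inner node of any shortest path from $x$
to $y$, and is $\infty$ if $x$ and $y$ are adjacent. The adjacent case is
immediate. Otherwise, by (A1), the first tuples of $y$ reach $x$ from exactly
the neighbors $z$ with $\dist(z,y)=\dist(x,y)-1$. The inner nodes of shortest
paths from $x$ to $y$ are these $z$, together with the inner nodes of shortest
paths from them to $y$. The claim follows by induction on $\dist(x,y)$.

If $\mu=\mu(x,y)$ is finite, then $P(x,y)$ contains $\mu$, because $2^{-\mu}$
exceeds the total weight of all nodes with larger ids. Hence $\nxt(x,y)=y$ if
$\mu=\infty$, and otherwise $\nxt(x,y)=\nxt(x,\mu)$ with
$\dist(x,\mu)<\dist(x,y)$. This recursion gives $F_q(x)$ from the values
$\mu(x,y)$ with $\dist(x,y)\le q$. Each of them is stored by round
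$w(y)+\dist(y,x)\le w(x)+2q$.
\end{proof}

\begin{lemma}\label{lem:deliver}
A packet issued by $y$ after round $t$ is at node $i$ after round
$t+\dist(y,i)$.
\end{lemma}
\begin{proof}
The links chosen for $y$ in Rule~2 form a BFS tree rooted at $y$. A child of
$p$ in this tree hears of $y$ in round $w(y)+\dist(y,p)+1$, so its
\textsc{join} reaches $p$ in round $w(y)+\dist(y,p)+2$. All packets have
$t\ge w(y)+2$. Thus $p$ knows its children after round $t+\dist(y,p)$, and the
claim follows by induction on the depth.
\end{proof}

Say that node $i$ \emph{holds $H$} if $c_i\ge2$ and it has all $\rho_x$
\textsc{links} packets of every $x\in V$. It can check this, because it knows
$V$ by (A2) and each packet of $x$ states $\rho_x$. A node that holds $H$
knows both $H$ and $L$.

\begin{theorem}[diameter convergence]\label{thm:diam}
Suppose that node $i$ holds $H$, that $c_i\ge3L$, and that the test in
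\textup{(A3)} has not succeeded. Then $D=\diam(H)$.
\end{theorem}
\begin{proof}
As $c_i\ge2$ and the test fails, $3L\le c_i\le d_i\le D$. Apply
Lemma~\ref{lem:ecc}.
\end{proof}

\begin{theorem}[convergence of all eccentricities]\label{thm:all}
Suppose that node $i$ holds $H$ and that $c_i\ge6L$. Then for every node $u$,
either $i$ has the \textsc{ecc} packet of $u$, or $\ecc(u)=\ecc_H(u)$.
\end{theorem}
\begin{proof}
If $\ecc(u)\ge3L$, apply Lemma~\ref{lem:ecc}. Otherwise $\ecc(u)\le3L-1$. By
Lemma~\ref{lem:deliver} and~\eqref{eq:T}, the packet is at $i$ after round
\[
T_u+2+\dist(u,i)\le w(u)+\dist(u,i)+2\ecc(u)+2\le T_i+6L.\qedhere
\]
\end{proof}

The radius has a second test. By (A1), subtracting the hop count from the
arrival round of the tuple of $u$ gives $w(u)$ on the local clock. So after
any round $t\ge T_i+2$, node $i$ knows $t-W$.

\begin{theorem}[radius convergence]\label{thm:rad}
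Let $t\ge T_i+2$, and let $\hat r_i$ be the least value in the \textsc{ecc}
packets that $i$ has after round $t$, its own included. If $t-W\ge2R+2$, then
$\hat r_i=R$. In particular, the local test $t-W\ge2\hat r_i+2$ implies
$\hat r_i=R$.
\end{theorem}
\begin{proof}
Let $\ecc(u)=R$. By Lemma~\ref{lem:deliver} and~\eqref{eq:T}, the packet of
$u$ is at $i$ after round $T_u+2+\dist(u,i)\le W+2R+2$. Both claims follow,
since $\hat r_i\ge R$ at all times.
\end{proof}

\subsection{Convergence Bounds}

By Lemma~\ref{lem:deliver}, the last \textsc{links} packet of $x$ is at $i$
after round $w(x)+3\rho_x-1+\dist(x,i)$. Hence $i$ holds $H$ by round
$T_i+3\rho-1$. Considering $\rho=1$ and $\rho\ge2$ separately gives
\begin{equation}\label{eq:hold}
2\le 3\rho-1\le\max\{2,3L\}.
\end{equation}
In the next two propositions we assume $\beta\le n$. Then Lemma~\ref{lem:F}
gives $\max\{2,3L\}\le6\sqrt{n/\beta}$ and $\max\{2,6L\}\le12\sqrt{n/\beta}$.

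\begin{proposition}[diameter bound]
Node $i$ knows $D$ by round $T_i+\min\{D+1,\,6\sqrt{n/\beta}\}$.
\end{proposition}
\begin{proof}
The first bound is (A3). If that test has not succeeded after round
$T_i+\max\{2,3L\}$, then Theorem~\ref{thm:diam} applies, by~\eqref{eq:hold}.
\end{proof}

\begin{proposition}[bound for all eccentricities]
Node $i$ knows every eccentricity, and hence $R$, the center and the
periphery, by round $T_i+12\sqrt{n/\beta}$.
\end{proposition}
\begin{proof}
By~\eqref{eq:hold}, Theorem~\ref{thm:all} applies after round
$T_i+\max\{2,6L\}$.
\end{proof}

\begin{proposition}[radius bound]
Every node knows $R$ by round $W+2R+2$.
\end{proposition}
\begin{proof}
Let $t=W+2R+2$. Since $\ecc(i)\le2R$, \eqref{eq:T} gives $t\ge T_i+2$. By
Theorem~\ref{thm:rad}, $\hat r_i=R$ after round $t$, so the local test
succeeds.
\end{proof}

Taking $\beta=1$ and using~\eqref{eq:T}, we obtain the main result.

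\begin{corollary}\label{cor:main}
With bandwidth $O(n\log n)$ and $O(nm\log n)$ bits in total, under any start
schedule, every node deterministically learns the diameter within
$\min\{3D+1,\,2D+6\sqrt n\}$ rounds, the radius within
$\min\{D+2R+2,\,2D+12\sqrt n\}$ rounds, and all eccentricities within
$2D+12\sqrt n$ rounds.
\end{corollary}

The tests of the base algorithm remain available, so no node learns any value
later than in~\cite{ABC}. A larger constant $\beta$ makes the coefficients of
$\sqrt n$ as small as desired, with bandwidth still $O(n\log n)$.

\subsection{Termination}

Let $\tau=\max\{2,6L\}$. After round $T_i+\tau$ node $i$ knows $\tau$ and all
its outputs. It may then execute one further round and halt.

To see this, we show by induction on $t$ that halting does not change the
state of any node $j$ after a round $t\le T_j+\tau$. A neighbor $i$ of $j$ has
$T_j\le T_i+1$, so $t-1\le T_i+\tau$. Its state after round $t-1$ is therefore
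unchanged, and it still sends in round $t$.

\subsection{Storage Requirements}

The base algorithm stores $O(n)$ ids per node. Ours also stores one bit for
each pair of an origin and an incident link, to record children. It stores $H$
as well, which has at most $\min\{m,\beta\rho n\}$ links, that is,
$O(\min\{m,n^{3/2}\})$ for $\beta=1$. The values $\ecc_H(u)$ are found by $n$
local searches in $H$. Our improvement is thus in rounds only, and it costs
space and local work.

\section{Lower Bounds}
\label{sec:lower}

All three lower bounds start from the fact that a change in the network has no
effect until the affected nodes wake, and then spreads one hop per round. We
regard the output of a node as part of its state.

\begin{lemma}\label{lem:cone}
Run a deterministic algorithm on two networks with the same schedule $\eta$.
Let $S$ contain every node, and both ends of every link, that belongs to only
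one of them. Nodes outside $S$ have the same initial state and link numbering
in both. Let $\delta$ be the distance in a graph containing both networks, and
put $t_S=\min_u(\eta(u)+\delta(u,S))$. If $v$ is a common node and
$t<t_S+\delta(S,v)$, then after round $t$ node $v$ is quiescent in both runs
if $v\in S$, and has the same state in both runs if $v\notin S$.
\end{lemma}
\begin{proof}
If $v\in S$, then $t<t_S$, and $v$ cannot have woken. For $v\notin S$ we use
induction on $t$. Node $v$ has the same neighbors in both networks, and each
neighbor $z$ satisfies $t-1<t_S+\delta(S,z)$. After every round before $t$,
therefore, $z$ is quiescent in both runs or has the same state in both. So $v$
receives the same messages up to round $t$.
\end{proof}

\begin{proposition}[bound for every instance]
Consider a deterministic algorithm that is correct on all networks, with any
bandwidth. In no network and under no schedule does a node $i$ output $D$, $R$
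or $\ecc(i)$ before round $T_i$.
\end{proposition}
\begin{proof}
Since $w(i)\le w(u)+\dist(u,i)$ for all $u$, some $u\ne i$ attains the maximum
that defines $T_i$. Attach a path of $2n$ new nodes to $u$. All eccentricities
become at least $n$, so all three values change. Apply Lemma~\ref{lem:cone}
with $S$ consisting of $u$ and the new nodes. Then $t_S+\delta(S,i)=T_i$.
\end{proof}

The remaining bounds hold even if nodes know $n$, the parameter $r$ below and
the ids of their neighbors, and even if only the initiator has to answer.

\subsection{Networks with a Hub}

Fix $r\ge2$. A \emph{core} is a graph whose nodes have \emph{levels} in
$\{0,\dots,2r+1\}$, such that the levels of adjacent nodes differ by at most
one. The sets $U$ and $Z$ of nodes of levels $0$ and $2r+1$ are nonempty, and
their members are the \emph{end nodes}. A path in the core is \emph{ascending}
if the level increases at every step.

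Some core nodes are chosen as \emph{anchors}. To make a network we add a
\emph{hub} $h$, and join it to each anchor $a$ by a new path of length
$f(a)\ge1$, the \emph{spoke} of $a$. We also add a new path of length $r$ from
$h$ to a node $s$, and enough leaves at $h$ to reach $n$ nodes. The
environment contacts only $s$. The \emph{depth} of a node is its distance from
$h$. For a core node this is the minimum, over the anchors $a$, of $f(a)$ plus
its distance from $a$ within the core.

\begin{definition}
Such a network is \emph{balanced} if the end nodes have depth exactly $r+1$,
all other nodes have depth at most $r$, and any two end nodes of the same
level are at distance at most $2r+1$.
\end{definition}

\begin{lemma}\label{lem:balanced}
A balanced network has diameter $2r+1$ if every $u\in U$ has an ascending path
to every $z\in Z$. Otherwise its diameter is $2r+2$.
\end{lemma}
\begin{proof}
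All distances are at most $2r+2$, and only a pair $u\in U$, $z\in Z$ can be at
distance more than $2r+1$. A path from $u$ to $z$ through $h$ has length at
least $2r+2$. One that avoids $h$ stays in the core. Its length is then at
least $2r+1$, with equality exactly when it is ascending.
\end{proof}

We will use families of these networks indexed by inputs $(x_1,\dots,x_k)$.
Input $x_j$ selects some links inside a set $S_j$ of core nodes that are not
anchors, and everything else is fixed. Let $\delta$ be the distance in the
union of the family. Given a deadline $T$, the \emph{report} of an anchor $a$
is the sequence of messages it sends into its spoke up to round $T-r-f(a)+1$.
We call $a$ \emph{blind to $x_j$} if
\begin{equation}\label{eq:blind}
\delta(s,S_j)+\delta(S_j,a)+r+f(a)>T.
\end{equation}

\begin{lemma}\label{lem:reports}
For a deterministic algorithm, the state of $s$ after round $T$ is a function
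of the reports alone. The report of an anchor that is blind to $x_j$ does not
depend on $x_j$.
\end{lemma}
\begin{proof}
The nodes outside the core form a fixed tree. We show by induction on $t$
that, for a node at distance $q$ from $s$ in this tree, the reports determine
its state after every round $t\le T-q$. Messages from its neighbors in the
tree are determined by the induction hypothesis. If it is adjacent to an
anchor $a$, then $q=r+f(a)-1$, and the messages from $a$ up to round $t$ are
in the report. The case $q=0$ is the first claim.

The report of $a$ is determined by its states after the rounds
$t\le T-r-f(a)$. So the second claim follows from~\eqref{eq:blind} and
Lemma~\ref{lem:cone} with $S=S_j$.
\end{proof}

Both constructions use parallel paths, called \emph{lanes}, and anchors called
\emph{combs}. In the core, a comb is adjacent only to lane nodes of its own
level. Hence no ascending path uses a comb, and a core path from a comb to
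another node is longer than the difference of their levels. With bandwidth
$B$, a message or its absence can be encoded in $B+1$ bits.

\subsection{The Additive Term}

In the \emph{index problem} Alice has $M$ bits, Bob has a position, and Bob
must output the bit at that position after one message from Alice. With shared
randomness and error at most $1/3$, the message needs $\Omega(M)$
bits~\cite{KNR}. Explicitly, it needs at least $0.08M$ bits. Indeed, on
independent uniform bits Fano's inequality shows that, given the shared
randomness, the message carries at least $1-H_2(1/3)>0.08$ bits of information
about each of them, where $H_2$ is the binary entropy.

\begin{theorem}[additive term]\label{thm:additive}
Let $n\le B\le n^2/40000$ and $4\le r\le n/12$ be integers, and put
\[
\sigma=\Bigl\lfloor\min\Bigl\{\frac r4,\ \frac{n}{200\sqrt B}\Bigr\}\Bigr\rfloor.
\]
Suppose that, on every $n$-node network of diameter $2r+1$ or $2r+2$ with a
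single initiator, a randomized algorithm of bandwidth $B$ makes the initiator
output the diameter by round $T$ with probability at least $2/3$. Then
$T\ge4r+\sigma$.
\end{theorem}
\begin{proof}
Suppose that the deadline $T=4r+\sigma-1$ is met. Choose $N=2^g$ with
$n/8<N\le n/4$, and let $K=\lfloor n/(32\sigma)\rfloor$. Since
$1\le\sigma\le\sqrt n/200$, we have $K\ge2g\ge2$ and $K\ge n/(64\sigma)$.
Alice's input $x_1$ is a table of bits $X[\alpha,j]$, with
$\alpha\in\{0,1\}^g$ and $1\le j\le K$. Bob's input $x_2$ is a position
$(\alpha^*,j^*)$.

\emph{The network.} Let $U=\{u_\alpha:\alpha\in\{0,1\}^g\}$. There are $K$
\emph{data lanes} and $2g$ \emph{address lanes}, the latter indexed by pairs
$(p,b)$ with $1\le p\le g$ and $b\in\{0,1\}$. Each lane is a path with one
node on each level $1,\dots,4\sigma-1$. A further path
$y_{4\sigma}\dots y_{2r+1}$ has $y_p$ on level $p$, and $Z=\{y_{2r+1}\}$.
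\begin{itemize}
\item Node $u_\alpha$ is adjacent to the first node of every lane
$(p,\alpha_p)$, and of every data lane $j$ with $X[\alpha,j]=1$.
\item Node $y_{4\sigma}$ is adjacent to the last node of every lane
$(p,1-\alpha^*_p)$, and of data lane $j^*$.
\item For $q=1,2,3$, a comb $a_q$ is adjacent to all lane nodes of level
$q\sigma$, and $f(a_q)=r-\sigma$. The last anchor is $a_4=y_{r+2\sigma}$, with
$f(a_4)=2\sigma$.
\end{itemize}
Before leaves are added there are at most $N+8K\sigma+6r\le n$ nodes. The set
$S_1$ consists of $U$ and the first nodes of the lanes. The set $S_2$ consists
of $y_{4\sigma}$ and the last nodes of the lanes.

\emph{Its diameter.} Every lane node is within distance $\sigma$ of a comb,
and every $y_p$ with $p\le2r$ is within distance $r-2\sigma$ of $a_4$. So end
nodes have depth at most $r+1$, and all other nodes have depth at most $r$.
Conversely, even in the union of the family, a core node of level $p$ that is
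not a comb has depth at least
\[
\min\Bigl\{\,r-\sigma+1+\min_{q\le3}|p-q\sigma|,\ \ 2\sigma+|p-r-2\sigma|\,\Bigr\}.
\]
This is at least $r+1$ for $p\in\{0,2r+1\}$, and at least $r$ for
$p\in\{1,4\sigma-1,4\sigma\}$. Two nodes of $U$ are at distance at most
$2\sigma+2\le2r+1$, through $a_1$. Thus the network is balanced, and
$\delta(h,S_1),\delta(h,S_2)\ge r$.

If $\alpha\ne\alpha^*$, a position where they differ gives an ascending path
from $u_\alpha$ to $y_{2r+1}$ along an address lane. For $\alpha=\alpha^*$
such a path can only use data lane $j^*$. By Lemma~\ref{lem:balanced}, the
diameter is $2r+1$ exactly when $X[\alpha^*,j^*]=1$.

\emph{Blindness.} For $j=1,2$ we have $\delta(s,S_j)\ge2r$, and any path from
$S_j$ through $h$ has length at least $r\ge4\sigma$. Comparing levels for the
paths in the core, we find that $\delta(S_2,a_1)$, $\delta(S_1,a_2)$ and
$\delta(S_1,a_3)$ are at least $2\sigma$, and that $\delta(S_1,a_4)\ge r$. In
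all four cases the left side of~\eqref{eq:blind} is at least $4r+\sigma$. So
$a_1$ is blind to $x_2$, and the other anchors are blind to $x_1$.

\emph{The protocol.} The shared randomness fixes the coins of all nodes, so
that Lemma~\ref{lem:reports} applies. Alice computes the report of $a_1$ and
sends it. Bob computes the other reports, and from them the output of $s$.
Node $a_1$ has depth $r-\sigma$, so it sends nothing before round
$2r-\sigma+1$, and its report ends with round $2r+2\sigma$. Alice therefore
needs only $3\sigma(B+1)\le4\sigma B$ bits. It follows that
\[
4\sigma B\ \ge\ 0.08\,NK\ \ge\ \frac{n^2}{6400\,\sigma},
\]
so $\sigma\ge n/(160\sqrt B)$. This contradicts the choice of $\sigma$.
\end{proof}

Here $4r\ge2D-4$. For $B=\Theta(\beta n\log n)$ in the range of the theorem,
$\sigma$ has order $\min\{D,\sqrt{n/(\beta\log n)}\}$. Our algorithm exceeds
$2D$ by at most $\min\{D+1,6\sqrt{n/\beta}\}$, which is within a factor
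$O(\sqrt{\log n})$ of this.

\subsection{The Leading Constant for Small Diameters}

To force a whole third traversal, we place many inputs so that every anchor is
at distance almost $D$ from one of them. An anchor may then see all inputs but
one. This is the \emph{number-on-forehead} model, in which player $j$ sees
every input except $x_j$ and the players write on a common board. We use the
following theorem of Rao and Yehudayoff~\cite{RY}: in this model, a
deterministic protocol that decides whether $k$ subsets of an $M$-element set
have empty common intersection must communicate $\Omega(M/4^k)$ bits.

\begin{theorem}[leading constant]\label{thm:three}
Fix $\varepsilon>0$ and let $n$ be sufficiently large. Let $r\ge2$ and $B\ge1$
be integers with $r^3B\le n^{2-\varepsilon}$. Suppose that, on every $n$-node
network of diameter $2r+1$ or $2r+2$ with a single initiator, a deterministic
algorithm of bandwidth $B$ makes the initiator output the diameter by round
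$T$. Then
\[
T\ \ge\ 6r-\max\Bigl\{4,\ \frac{32\,r}{\varepsilon\log_2n}\Bigr\}.
\]
\end{theorem}
\begin{proof}
Put
\[
k=\min\bigl\{2r-1,\lfloor\tfrac\varepsilon4\log_2n\rfloor\bigr\},\qquad
\theta=\frac{2r}{k+1},\qquad \sigma=\lfloor\theta\rfloor,\qquad
N=\Bigl\lfloor\frac n{8rk}\Bigr\rfloor.
\]
Then $k\ge2$, $1\le\sigma\le r-1$ and
$\theta\le\max\{1,8r/(\varepsilon\log_2n)\}$. It suffices to derive a
contradiction from $T<6r-4\theta$. The inputs are sets
$x_1,\dots,x_k\subseteq\{1,\dots,N\}^2$.

\emph{The network.} Let $U=\{u_1,\dots,u_N\}$ and $Z=\{z_1,\dots,z_N\}$. The
core has $k$ \emph{branches}, which share only the end nodes. Put
$\lambda_j=\lfloor j\theta\rfloor$, so that
$\sigma\le\lambda_j\le2r-\sigma$. Branch $j$ is built as follows.
\begin{itemize}
\item From each $u_\alpha$ starts a \emph{left lane} of new nodes, on levels
$1,\dots,\lambda_j$. From each $z_\gamma$ starts a \emph{right lane} of new
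nodes, on levels $2r,2r-1,\dots,\lambda_j+1$.
\item The last nodes of the lanes of $u_\alpha$ and $z_\gamma$ are adjacent
exactly when $(\alpha,\gamma)\notin x_j$. The last nodes of all lanes of the
branch form $S_j$.
\item For each positive multiple $q$ of $\sigma$ with $q\le\lambda_j$, a comb
is adjacent to the $q$th node of every left lane of the branch. For each
positive multiple $q$ of $\sigma$ with $q\le2r-\lambda_j$, a comb is adjacent
to the $q$th node of every right lane of the branch.
\end{itemize}
The anchors are the combs, and all spokes have length $r-\sigma$. A branch has
at most $2r/\sigma\le2(k+1)$ combs. There are $2N+2rkN\le n/2$ end nodes and
lane nodes, and $O(k^2r)$ other nodes before leaves are added. As
$r\le n^{2/3}$, the total is at most $n$, and $N\ge n/(16rk)$.

\emph{Its diameter.} Every lane node is within distance $\sigma$ of a comb.
All combs have levels between $\sigma$ and $2r+1-\sigma$, so every end node is
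at core distance exactly $\sigma+1$ from the nearest comb. Two end nodes of
the same level are at distance at most $2\sigma+2\le2r$, through a comb. The
network is therefore balanced. An ascending path from $u_\alpha$ to $z_\gamma$
exists in branch $j$ exactly when $(\alpha,\gamma)\notin x_j$. By
Lemma~\ref{lem:balanced}, the diameter is $2r+1$ exactly when
$x_1\cap\dots\cap x_k=\emptyset$.

\emph{Blindness.} Let $a$ be a comb of level $p$ in branch $i$. Every point of
$[0,2r]$ is within $2\theta$ of at least two of
$\theta,2\theta,\dots,k\theta$. Applying this to $2r-p$ gives $j\ne i$ with
\[
|p+\lambda_j-2r|\le2\theta+1.
\]
A path from $a$ to $S_j$ must pass through $U$, $Z$ or $h$. Its length is then
at least $p+\lambda_j$, $4r+1-p-\lambda_j$ or $2(r-\sigma)$, respectively.
Hence $\delta(S_j,a)\ge2r-2\theta-1$. Since $S_j$ contains no anchor,
$\delta(s,S_j)\ge2r-\sigma+1$. Finally $r+f(a)=2r-\sigma$. The left side
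of~\eqref{eq:blind} is thus at least $6r-4\theta>T$, and $a$ is blind to
$x_j$.

\emph{The protocol.} Assign each comb to a player $j$ such that it is blind to
$x_j$. By Lemma~\ref{lem:reports}, this player can compute the report of the
comb and write it on the board, and the board then determines the output of
$s$. There are at most $2k(k+1)$ reports, each of at most $6r(B+1)$ bits.
By~\cite{RY}, $k^2rB=\Omega(N^2/4^k)$. Since $4^k\le n^{\varepsilon/2}$, this
gives
\[
r^3B=\Omega\bigl(n^{2-\varepsilon/2}/\log^4n\bigr),
\]
which contradicts $r^3B\le n^{2-\varepsilon}$ for large $n$.
\end{proof}

If $B=O(n\log n)$ and $r\le n^{1/3-\varepsilon}$, the hypothesis holds for
large $n$. As $6r\ge3D-6$, the bound is $3D-O(1+D/\log n)$. In particular, for
$D=O(\log n)$ the $3D+1$ rounds of~\cite{ABC} are optimal among deterministic
algorithms up to an additive constant.

\section{Related Work}
\label{sec:related}

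The closest work is~\cite{ABC}, from which we take the BFS waves, the counter
of silent rounds and the test for small diameters. By
Corollary~\ref{cor:main}, the worst-case bound for the radius drops by at
least $D-2$ rounds, and that for the diameter by at least $D+1-6\sqrt n$. For
simultaneous starts, \cite{ABC} reports the same time bound as the earlier
algorithm of Szymanski, Shi and Prywes~\cite{SSP}. In that case $T_i=\ecc(i)$,
and our diameter bound is $D+\min\{D+1,6\sqrt n\}$ in place of $2D+1$.

It is observed in~\cite{ABC} that flooding the whole topology takes $2D+2$
rounds, with $O(m\log n)$ bandwidth and $\Theta(m^2\log n)$ bits. Pipelining
this flood over $O(n\log n)$ bandwidth gives $2D+O(m/n)$ rounds. This is fast
for sparse networks, but the additive term can be linear in $n$ for dense
ones, and the total communication does not decrease.

Later work has concentrated on small messages. With $O(\log n)$ bandwidth, all
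distances can be computed in $O(n)$ rounds~\cite{HW,PRT}, in $n+O(D)$
rounds~\cite{LP}, and in $O(n/\log n+D)$ rounds~\cite{Hua}. Oliva, Setola and
Hadjicostis~\cite{OSH} address memory and bandwidth requirements, and also
treat directed networks. These results do not aim at the constant in front of
$D$.

Bollob\'as, Coppersmith and Elkin~\cite{BCE} proved that every graph has a
subgraph with $O(n^2/L)$ links that preserves all distances of at least $L$.
Our $H$ is a preserver of this kind, and its existence is not new. Labeling
schemes for long distances are given in~\cite{BCE,ADKP,KV}. The count of long
branches in Lemma~\ref{lem:F} is close to the use of tree skeletons by
Kosowski and Viennot~\cite{KV}, and lexicographic tie-breaking of shortest
paths is standard~\cite{HM}. What we add is a deterministic construction that
rides on the BFS waves, in which each node chooses its own scale without
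knowing $n$, and the tests that extract exact eccentricities from it.

Frischknecht, Holzer and Wattenhofer~\cite{FHW} showed that the diameter
requires $\Omega(n/B)$ rounds, which says nothing when $B\ge n$. We use their
idea of encoding a set of pairs by missing links. The address lanes are a
version of the bit gadget of Abboud, Censor-Hillel and Khoury~\cite{ACK}. The
use of many slow paths beside a narrow fast route goes back to Peleg and
Rubinovich~\cite{PR}. Drucker, Kuhn and Oshman~\cite{DKO} applied
number-on-forehead disjointness to triangle detection in the broadcast
congested clique. In Theorem~\ref{thm:three} it is propagation delay that
hides an input from a player.

\section{Conclusions}
\label{sec:concl}

With $O(n\log n)$ bandwidth and $O(nm\log n)$ bits in total, a node can know
the diameter, the radius and all eccentricities $O(\sqrt n)$ rounds after it
could first have heard from the whole network. The saving comes from
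announcing the few links that long shortest paths need before those paths have
been traversed.

For the diameter, the excess over $2D$ is now determined up to a factor
$O(\sqrt{\log n})$ for $D\le n/6$. The deterministic leading constant is $3$
for $D\le n^{1/3-\varepsilon}$ and $2$ for $D/\sqrt n\to\infty$. We have not
determined the constant between these ranges, or for randomized algorithms on
small diameters. It also remains open whether $D+2R$ is optimal for the radius
when $D$ is small, and whether $2D+O(\sqrt n)$ rounds are possible with $O(n)$
ids of storage per node.

\end{document}
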